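# A Wandering Phase: Tridiagonalizing Multi-Cut Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos algorithm turns a random Hamiltonian into a random one-dimensional chain. Balasubramanian, Magan and Wu computed the large-$N$ mean and covariance of its coefficients by assuming that they vary continuously along the chain, and noted that this fails for gapped or strongly multimodal spectra. We remove the assumption for every $\beta>0$ and every confining polynomial potential whose density of states is regular or supported on one interval. At depth $(1-t)N$, with $0<t<1$ outside a countable set, the chain is close to a finite-gap Jacobi matrix whose bands form the support of the equilibrium measure of mass $t$. If this support has gaps, the phase of the matrix remains random as $N\to\infty$. We find its joint law at any finite set of such depths: it is an explicit deterministic term plus a Markov process with explicit Gaussian transitions. The Lanczos coefficients then fluctuate at order one, even in some ensembles whose own spectrum has no gap. Where the support is a single band, we prove the predicted mean and a central limit theorem with the predicted covariance. A quartic double well is worked out in elliptic functions.

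## 1. Introduction

Random matrices are useful models of complex systems largely because they are self-averaging. One large matrix has the same density of states as the whole ensemble. It is natural to ask whether the same is true of the data that govern time evolution.

The Lanczos algorithm supplies such data. Given a Hamiltonian and an initial state, it produces a tridiagonal matrix with diagonal entries $a_n$ and off-diagonal entries $b_n$. For Gaussian ensembles these are independent, with explicit laws [2]. For a general potential, Balasubramanian, Magan and Wu [1] assumed that they approach continuous functions of $n/N$. They deduced an integral equation relating these functions to the density of states, saddle point equations for the mean, and a covariance of order $1/N$. For sharply multimodal spectra they saw numerically that the coefficients oscillate instead, and they asked for a theory of that regime.

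Here we give such a theory for polynomial potentials. The chain at depth $(1-t)N$ is governed by the support $S_t$ of the equilibrium measure of mass $t$. We work at regular values $0<t<1$, which are all but countably many, and we assume that $S_1$ is an interval or that $t=1$ is regular. If $S_t$ has $g$ gaps, the coefficients oscillate quasi-periodically with a phase in $\mathbb R^g/\mathbb Z^g$. Our main result, Theorem 1, gives the joint limit law of these phases at finitely many depths, even when the number of gaps changes in between. It shows that the coefficients are self-averaging exactly when $S_t$ is connected. In that case Theorem 3 proves the mean and the Gaussian fluctuations predicted in [1].

The closest rigorous work is that of Krishnapur, Rider and Virág [3]. They used the Markov property of the chain to prove concentration and Gaussian approximation for uniformly convex polynomial potentials, where no gaps occur. Gamboa, Nagel and Rouault [4] proved large deviation principles for the top of the chain in the multi-cut case. Quasi-periodic asymptotics with a *deterministic* phase are classical for the orthogonal polynomials of a matrix model [5, 6], and orthogonal polynomials have recently been applied to Krylov dynamics in [7, 8, 9]. To our knowledge, the law of the random chain at multi-cut depths has not been determined before.

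Our proof uses the discrete Gaussian law for the number of eigenvalues in each band, predicted in [10] and proved by Shcherbina [11] and by Borot and Guionnet [12]. We show that such a law holds conditionally on the chain down to a regular depth, with a centre fixed by the local phase. This produces enough martingales to identify the phase process.

Sections 2 and 3 review what we need about matrix models and Jacobi matrices. Section 4 states the results and shows that the chain follows the finite-gap matrices. Section 5 derives the statistics, Section 6 treats an example, and Section 7 discusses what remains open. Four technical lemmas are proved in the Appendix.

## 2. Aspects of multi-cut matrix models

Fix $\beta>0$, put $\alpha=\beta/2$, and let $V$ be a real polynomial of degree $2d\ge2$ with positive leading coefficient. We consider $M$ eigenvalues with density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\, e^{-\frac{\beta N}{4}\sum_iV(\lambda_i)}.\tag{1}$$

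The original ensemble has $M=N$, but we also need $M/N\to t\in(0,1]$.

Let $\mu_t$ minimize $\frac12\int V\,d\mu-\iint\log|E-E'|\,d\mu\,d\mu$ among positive measures of mass $t$. For a suitable constant, the effective potential

$$\varphi_t(E)=\tfrac14V(E)-\int\log|E-E'|\,d\mu_t(E')-\text{const}$$

vanishes on the support $S_t$ and is nonnegative elsewhere. The set $S_t$ consists of $g+1$ bands separated by $g=g(t)$ gaps. Let $R_t$ be the monic polynomial with simple zeros at the band edges, and take $\sqrt{R_t}\sim z^{g+1}$. There is a polynomial $h_t$ such that

$$\tfrac14V'(z)=h_t(z)\sqrt{R_t(z)}+\int\frac{d\mu_t(E)}{z-E}.\tag{2}$$

With $\Delta_t=h_t^2R_t$, the density of $\mu_t$ is $\rho_t=\pi^{-1}\sqrt{\max(-\Delta_t,0)}$.

We call $t$ **regular** if $h_t$ has no zero on $S_t$ and $\varphi_t>0$ off $S_t$. All but countably many $t$ are regular [14]. The measures $\mu_t$ increase with $t$ [13, 14], so $S_t$ increases and $\Delta_t$ is continuous in $t$. We drop the index $t$ when it is fixed.

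Two standard estimates hold when $M/N\to t$ [15, 16]. The measure $N^{-1}\sum\delta_{\lambda_i}$ leaves a given weak neighbourhood of $\mu_t$ with probability at most $e^{-cN^2}$. Also,

$$\mathbb P(\max|\lambda_i|>r)\le e^{-cNr^{2d}}\qquad(r\ge r_0).\tag{3}$$

Let $\omega_j(z)$ be harmonic on $\overline{\mathbb C}\setminus S_t$, equal to $1$ on the bands to the right of gap $j$ and to $0$ on the other bands. Write $\omega=(\omega_1,\dots,\omega_g)$ and $\omega^\infty_t=\omega(\infty)$. Define

$$\epsilon_t=\int\omega\,d\mu_t,\qquad (C_t)_{ij}=\frac1{2\pi}\int_{\mathbb C}\nabla\omega_i\cdot\nabla\omega_j,\qquad \langle P\rangle=\sum_{P(\zeta)=0}\big(\omega(\zeta)-\omega^\infty\big).$$

The last sum runs over the complex zeros of a polynomial $P$, with multiplicity. The vector $\epsilon_t$ lists filling fractions, and $C_t$ is the positive definite capacitance matrix.

For $x\in\mathbb R^g$, let $\sigma_x$ be the signed measure on $S_t$ with potential

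$$-\int\log|z-E|\,d\sigma_x(E)=x\cdot C^{-1}(\omega(z)-\omega^\infty).$$

By Green's identity it has total mass zero, mass $x_j$ to the right of gap $j$, and logarithmic energy $x\cdot C^{-1}x$. The definition, together with $\varphi_t=0$ on $S_t$, gives

$$\int\log|P|\,d\sigma_x=-x\cdot C^{-1}\langle P\rangle,\qquad \int\tfrac14V\,d\sigma_x=-x\cdot C^{-1}(\epsilon_t-t\omega^\infty).\tag{4}$$

Let $\mathcal N_t\in\mathbb Z^g$ count the eigenvalues to the right of the midpoint of each gap.

**Filling number theorem** ([11, Theorem 2]; see also [12]). *Let $t$ be regular and let $U$ be a small compact neighbourhood of $S_t$. Give $M$ points in $U$ the density proportional to*

$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\exp\sum_i\Big(-\frac{\beta M}{4t}V(\lambda_i)+\phi_M(\lambda_i)\Big),$$

*where the real functions $\phi_M$ are holomorphic and uniformly bounded in a fixed complex neighbourhood of $U$. For $\psi_M$ of the same kind, $\sum\psi_M(\lambda_i)-\frac Mt\int\psi_M\,d\mu_t$ is tight. Up to $o(1)$ in total variation, $x=\mathcal N_t-M\epsilon_t/t$ has weights proportional to*

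$$\exp\Big(-\alpha\,x\cdot C^{-1}x+\int\big(\phi_M+(\alpha-1)\log\rho_t\big)\,d\sigma_x\Big).$$

In [11] this appears as a formula for the Laplace transform of linear statistics. The last assertion is read off by adding test functions that are constant near each band.

Write $\mathrm{DG}_t(\mathsf m)$ for the law on $\mathbb Z^g-\mathsf m$ with weights proportional to $e^{-\alpha x\cdot C_t^{-1}x}$. Suppose $M=tN+O(1)$, restrict (1) to $U^M$, and multiply it by $\prod f(\lambda_i)^{-\alpha}$, where $f$ is a polynomial positive on $U$. This is the case $\phi_M=-\alpha\log f+\beta(M-tN)V/4t$. Completing the square with (4), we find that $\mathcal N_t-\mathsf m_M(f)$ has law $\mathrm{DG}_t(\mathsf m_M(f))$ up to $o(1)$, where

$$\mathsf m_M(f)=N\epsilon_t+(M-tN)\omega^\infty+\tfrac12\langle f\rangle+\Big(\frac1{2\beta}-\frac14\Big)\langle\Delta_t\rangle.\tag{5}$$

## 3. The Lanczos chain and finite-gap matrices

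Let $\mathbb P_M$ be the law on $M\times M$ Jacobi matrices, with diagonal $a_0,\dots,a_{M-1}$ and off-diagonal $b_1,\dots,b_{M-1}>0$, whose density is proportional to

$$\prod_{n=1}^{M-1}b_n^{\beta(M-n)-1}\;e^{-\frac{\beta N}4\operatorname{Tr}V(J)}.\tag{6}$$

The spectral measure at the first site is $\sum w_i\delta_{\lambda_i}$. The eigenvalues have law (1), and the weights are independent of them with law Dirichlet$(\alpha,\dots,\alpha)$ [3, Proposition 2]. From now on $J$ has law $\mathbb P_N$. For $\beta=1,2,4$ it is the Lanczos matrix of the invariant ensemble with potential $V$, started from a fixed vector.

We write $J^{(n)}$ for $J$ with its first $n$ rows and columns deleted. The **$L$-window** of a Jacobi matrix is $(a_0,b_1,\dots,a_{L-1},b_L)$. This window and the first $2L$ moments of the spectral measure are smooth functions of each other. Let $\mathcal F_n$ be generated by the $n$-window of $J$.

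The trace in (6) is a sum over closed walks of length at most $2d$. Hence, given $\mathcal F_n$, the block $J^{(n)}$ has a law $\kappa_m(\xi,\cdot)$ that depends only on its size $m$ and on the $d$ rows $\xi$ just above it. The same kernel occurs in every $\mathbb P_M$, because the exponents in (6) are counted from the bottom.

For an $L$-window $\xi$ with $L\ge d$, let $\mathbb P^\xi_M$ be $\mathbb P_M$ conditioned on that window, defined through $\kappa$. We will use the following form of the Markov property.

> **(M)** Given $\mathcal F_{n+L}$, replace the first $n$ rows of $J$ by any $k_0$ rows chosen $\mathcal F_{n+L}$-measurably. The new matrix has conditional law $\mathbb P^\xi_{N-n+k_0}$, where $\xi$ is its $(k_0+L)$-window.

Now consider half-infinite Jacobi matrices whose spectral measure $\nu$ satisfies

$$G(z):=\int\frac{d\nu(E)}{z-E}=\frac{A(z)-\sqrt{R_t(z)}}{p(z)},\qquad p\mid A^2-R_t,\tag{7}$$

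with real polynomials $A$ and $p$. We define the **phase** of such a matrix as

$$\theta(G)=\sum_{\text{poles }\lambda\notin S_t\text{ of }G}\omega(\lambda)-\tfrac12\langle p\rangle+\tfrac14\langle R_t\rangle\pmod{\mathbb Z^g}.\tag{8}$$

Positivity of $\nu$ makes $p$ alternate in sign from band to band, so $\deg p\ge g$. The matrices with $\deg p=g$ form the **isospectral torus** of $S_t$.

On the torus, $p$ has one zero $\gamma_j$ in each closed gap, and (8) is the Abel map $\frac12\sum_j\pm\omega(\gamma_j)$ plus a constant. This map is a homeomorphism from the torus, with entrywise convergence, onto $\mathbb R^g/\mathbb Z^g$ [17, Chapter 5; 18]. We denote its inverse by $\mathcal J_t(\theta)$. Deleting a row preserves the torus and replaces $\theta$ by $\theta-\omega^\infty$. If $S_t=[a-2b,a+2b]$, the torus is the single matrix with constant entries $a,b$.

We also need the **Denisov–Rakhmanov–Remling theorem** [19; 17, Section 7.6]. Suppose a bounded half-infinite Jacobi matrix $B$ has essential spectrum $S_t$, and its spectral measure has positive density almost everywhere on $S_t$. Then every entrywise limit point of $B^{(n)}$ lies on the isospectral torus.

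## 4. Tridiagonalizing multi-cut random matrices

### 4.1 Statement of the results

Identify $k\in\mathbb R^{g(s)}$ with the function on $\mathbb R\setminus S_s$ that equals $k_j$ on gap $j$ and vanishes on the two unbounded components. For $s\le t$, restriction to $\mathbb R\setminus S_t$ is a linear map $\Pi_{ts}:\mathbb R^{g(s)}\to\mathbb R^{g(t)}$. It preserves integer vectors.

We define a Markov process $X(t)\in\mathbb R^{g(t)}$, run in the direction of decreasing $t$. It starts from $X(1)\sim\mathrm{DG}_1(\mathsf m_N(1))$, which means $X(1)=0$ if $S_1$ is an interval. For $s<t$,

$$C_s^{-1}X(s)=\Pi_{ts}^{T}C_t^{-1}X(t)+Z_{st},\qquad \operatorname{Cov}Z_{st}=\frac1\beta\big(C_s^{-1}-\Pi_{ts}^TC_t^{-1}\Pi_{ts}\big),\tag{9}$$

where $Z_{st}$ is a centred Gaussian vector independent of the past. The covariance is nonnegative by Lemma C. Only the initial law depends on $N$. When $\Pi_{ts}$ is the identity, (9) is the transition of a Brownian bridge towards $0$, with remaining time $C_t/\beta$.

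**Theorem 1.** *Let $\beta>0$ and let $V$ be a real polynomial of even degree at least two with positive leading coefficient. Assume that $S_1$ is an interval or that $t=1$ is regular. Let $1>t_1>\dots>t_r>0$ be regular and let $n_i=(1-t_i)N+O(1)$. Put*

$$\vartheta(t,n)=N\epsilon_t+(N-n-tN)\,\omega_t^\infty+\frac1{2\beta}\langle\Delta_t\rangle.$$

*For every continuous function $F$ of finitely many entries, with at most polynomial growth,*

$$\mathbb E\,F\big((J^{(n_i)})_{i\le r}\big)-\mathbb E\,F\Big(\big(\mathcal J_{t_i}(\vartheta(t_i,n_i)+X(t_i))\big)_{i\le r}\Big)\longrightarrow0.$$

This determines all correlation functions of the Lanczos coefficients at these depths up to $o(1)$.

**Corollary 2.** *Under the same assumptions, let $t<1$ be regular and $n=(1-t)N+O(1)$. The variance of $a_n$ tends to zero if $S_t$ is connected, and stays bounded away from zero otherwise. If $S_1$ is an interval, then $X$ is a centred Gaussian process with $\mathbb E\,X(t)X(s)^T=\Pi_{ts}C_s/\beta$ for $s\le t$, and*

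$$\mathbb E\,a_n=\sum_{k\in\mathbb Z^g}\hat a_k\,e^{2\pi i\,k\cdot\vartheta(t,n)}\,e^{-2\pi^2k\cdot C_tk/\beta}+o(1).$$

*Here $\hat a_k$ are the Fourier coefficients of the first diagonal entry of $\mathcal J_t(\theta)$. The corresponding formula holds for $b_{n+1}$.*

**Theorem 3.** *For any $\beta$ and $V$ as in Section 2, let $t<1$ be regular with $S_t=[a-2b,a+2b]$, and let $n=(1-t)N+O(1)$. Put $y_{2j}=a_{n+j}-a$ and $y_{2j-1}=2(b_{n+j}-b)$. The finite-dimensional distributions of $(\sqrt N\,y_p)_{p\in\mathbb Z}$ converge to those of the centred Gaussian sequence whose covariance at indices $p,q$ is*

$$\frac1{2\pi\beta}\int_0^{2\pi}\frac{e^{ik(p-q)}\,dk}{h_t(a+2b\cos k)}.$$

### 4.2 Rough bounds

In the rest of this section $t$ is regular. An event is *overwhelming* if it fails with probability at most $e^{-cN}$, for some $c>0$ and all large $N$.

Fix $K_0$ so that $\|J\|\le K_0$ is overwhelming and $S_1\subset[1-K_0,K_0-1]$. All windows below have entries bounded by $K_0$. Let $\mathcal A$ be the event that the spectrum lies in $[-K,K]$ and that $N^{-1}\sum\delta_{\lambda_i}$ is within $\delta_N$ of $\mu_t$ in bounded Lipschitz distance. We take $\delta_N\to0$ so slowly that the second condition fails with probability at most $e^{-N^{3/2}}$. For a neighbourhood $U$ of $S_t$, put $\eta_U=\inf_{\mathbb R\setminus U}\varphi_t>0$.

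**Lemma 4.** *Let $m/N\to t$.*

*(a) There is $c'$, depending on $t$ and $K_0$, such that $\kappa_m(\xi,\mathcal H)\le e^{c'N}\,\mathbb P_m(\mathcal H)^{1/2}$ for every event $\mathcal H$.*

*(b) For fixed $j$, the $\mathbb P_m$-probability that $\mathcal A$ holds and at least $j$ eigenvalues lie outside $U$ is at most $e^{-\beta Nj\eta_U+o(N)}$.*

*Proof.* (a) The kernel $\kappa_m(\xi,dB)$ is proportional to $e^{-NI(B)}\mathbb P_m(dB)$, where $I$ collects the walks that cross from $\xi$ into $B$. Each such walk crosses at least twice, so $I=O((1+\|B\|)^{2d-2})$. By (3), $\mathbb E_m e^{2N|I|}\le e^{O(N)}$. This bounds the normalization from below, and Cauchy–Schwarz gives the claim.

(b) Condition on all but $j$ of the unordered eigenvalues. The remaining ones have density proportional to their Vandermonde factor times $\prod e^{-\beta N\hat\varphi(\lambda_i)}$. Here $\hat\varphi$ is $\varphi_t$ with $\mu_t$ replaced by the empirical measure of the conditioned eigenvalues. On $\mathcal A$, truncating the logarithm shows that $\hat\varphi\ge\varphi_t-o(1)$ uniformly on $[-K,K]$. The average of $\hat\varphi$ over a band is $o(1)$, so by Jensen's inequality the normalization is at least $e^{-o(N)}$. Now sum over the at most $m^j$ choices of indices. ∎

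By (a) and (3), we can fix $K$ so that $\mathcal A$ is overwhelming under $\mathbb P_m$, $\kappa_m(\xi,\cdot)$ and $\mathbb P_M^\xi$. In the last case we have only added finitely many rows bounded by $K_0$, so $K$ does not depend on the length of the window.

### 4.3 The chain below a given window

Call a real polynomial $f$ **admissible** if $\int d\mu_t/f=1$ and, for some compact neighbourhood $U\subset[-K,K]$ of $S_t$, we have $f>0$ on $U$ and $f>-\eta_U$ on $[-K,K]$. Let $J_f$ be the Jacobi matrix of $d\mu_t/f$.

Put $v(E)=(1,E,\dots,E^{2L})$, and identify polynomials of degree at most $2L$ with their coefficient vectors. The map $f\mapsto\int v\,d\mu_t/f$ has the invertible derivative $-\int vv^Td\mu_t/f^2$. Thus, if $f$ is admissible of degree at most $2L$, every $L$-window near that of $J_f$ is the window of $J_{\tilde f}$ for an admissible $\tilde f$ near $f$.

**Proposition 5.** *Let $M/N\to t$ and $L\ge d$. Let $f$ be admissible of degree at most $2L$, and let $\xi_N$ converge to the $L$-window of $J_f$. Under $\mathbb P_M^{\xi_N}$:*

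*(a) For all $\delta>0$ and $L'$, it is overwhelming that the spectrum lies within $\delta$ of $S_t$ and that the $L'$-window lies within $\delta$ of that of $J_f$.*

*(b) If $M=tN+O(1)$, the law of $\mathcal N_t-\mathsf m_M(f)$ is $\mathrm{DG}_t(\mathsf m_M(f))$ up to $o(1)$ in total variation.*

*Proof.* We use exponential tilting and a local limit theorem, as in the equivalence of ensembles. We may restrict to $\mathcal A$.

Let $y_N$ be the vector of moments of orders $0,\dots,2L$ fixed by $\xi_N$. Let $\Psi_\lambda$ be the density of the image of the measure $\prod_i(\alpha N)^\alpha w_i^{\alpha-1}dw_i/\Gamma(\alpha)$ on $(0,\infty)^M$ under $w\mapsto\sum w_iv(\lambda_i)$. Since the weights are Dirichlet, the conditioned eigenvalues have law proportional to $\Psi_\lambda(y_N)\,\mathbb P_M(d\lambda)$. Given the eigenvalues, the weights follow this product measure conditioned on $\sum w_iv(\lambda_i)=y_N$.

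These descriptions hold for almost every window, which suffices. Indeed, $\kappa$ is continuous in total variation for fixed $N$. We may therefore move $\xi_N$ by less than $1/N$ while changing $\kappa$ by less than $e^{-N}$, and this does not affect the conclusions.

*Step 1: a local limit theorem.* Take numbers $f_i$ in a fixed compact subset of $(0,\infty)$. Let $w_i$ be independent Gamma variables of shape $\alpha$ and mean $1/(Nf_i)$, and let $D$ be the density of $\sum w_iv(\lambda_i)$.

On $\mathcal A$ there are $cN$ disjoint groups of $2L+1$ uniformly separated eigenvalues. For any $u$, each group contains an index with $|u\cdot v(\lambda_i)|\ge c|u|$. So the characteristic function of $\sqrt N\sum w_iv(\lambda_i)$ has modulus

$$\prod_i\Big(1+\frac{(u\cdot v(\lambda_i))^2}{\alpha^2Nf_i^2}\Big)^{-\alpha/2}\le\Big(1+\frac{c|u|^2}N\Big)^{-cN}.$$

For large $N$ this has a fixed integrable majorant. By the central limit theorem and Fourier inversion, the density of the rescaled sum is uniformly within $o(1)$ of the Gaussian density with the same mean and covariance. The covariance is $(\alpha N)^{-1}\sum vv^T(\lambda_i)/f_i^2$, which is bounded above and below. The same statements hold for the sums over the even and the odd positions in the ordered spectrum.

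If $f_i=\tilde f(\lambda_i)$ for a polynomial $\tilde f$ of degree at most $2L$, then $\sum w_if_i=\tilde f\cdot y$ on the fibre over $y$. Hence

$$\Psi_\lambda(y)=e^{\alpha N\tilde f\cdot y}\prod_i\tilde f(\lambda_i)^{-\alpha}\,D(y).\tag{10}$$

*Step 2: the spectrum.* Let $U$ be as in the definition of admissibility. On $\mathcal A\cap U^M$, the maps $\tilde f\mapsto N^{-1}\sum v(\lambda_i)/\tilde f(\lambda_i)$ converge uniformly in $C^1$, near $f$, to $\int v\,d\mu_t/\tilde f$. So there is $f_\lambda=f+o(1)$ for which the mean of $D$ is exactly $y_N$. Since $f\cdot y_N\to t$, equation (10) gives

$$\Psi_\lambda(y_N)=\exp\Big(\alpha N\Big(t-\int\log f\,d\mu_t\Big)+o(N)\Big).\tag{11}$$

On the rest of $\mathcal A$, take $f_i=\max(f(\lambda_i),\varepsilon)$ with $0<\varepsilon<\min(\eta_U,\min_Uf)$. Since $\sum w_i=1$ on the fibre, we have $\sum w_if_i\le f\cdot y_N+\eta_U+\varepsilon$. Thus $\Psi_\lambda(y_N)$ is at most $e^{\alpha N(\eta_U+\varepsilon)}$ times the right side of (11). By Lemma 4(b), this part of $\mathcal A$ has $\mathbb P_M$-probability at most $e^{-2\alpha N\eta_U+o(N)}$, so it remains exponentially unlikely after conditioning. Using (11) and Lemma 4(b) again, we can replace $U$ by any smaller neighbourhood of $S_t$.

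*Step 3: the weights.* Use the Gamma variables attached to $f_\lambda$. After conditioning, the law of the odd weights has density

$$D^{\rm even}\Big(y_N-\sum_{i\text{ odd}}w_iv(\lambda_i)\Big)\Big/D(y_N)$$

with respect to their product law. This is bounded by Step 1, and the same holds with odd and even exchanged. By Chernoff's bound it is therefore overwhelming that any fixed moment $\sum w_i\lambda_i^j$ is close to $N^{-1}\sum\lambda_i^j/f_\lambda(\lambda_i)$. The latter tends to $\int E^j\,d\mu_t/f$. This proves (a).

*Step 4: the filling numbers.* Take $U$ small, and choose $f_N\to f$ with $\int v\,d\mu_t/f_N=y_N$. Let $\mathbb Q$ be the law (1), restricted to $U^M$ and reweighted by $\prod f_N(\lambda_i)^{-\alpha}$. The reweighting is $e^{O(N)}$, so $\mathbb Q(\mathcal A)\to1$. By (10), the conditioned law on $\mathcal A\cap U^M$ is proportional to $D(y_N)\,\mathbb Q(d\lambda)$.

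By the tightness of linear statistics, the mean of $D$ is $y_N+O(1/N)$ in $\mathbb Q$-probability. By Step 1, $N^{-L-1/2}D(y_N)$ is bounded on $\mathcal A$ and tends in probability to a positive constant. So the conditioned law is within $o(1)$ of $\mathbb Q$ in total variation. Now apply (5), noting that $\langle f_N\rangle\to\langle f\rangle$ by (4). ∎

Since the proposition holds along every subsequence, it is uniform when $f$ ranges over a compact set of admissible polynomials.

### 4.4 The approach to the isospectral torus

Every point of the torus occurs as the tail of some $J_f$. More precisely, Lemma A gives an integer $k_0$ and a compact family $\mathcal P$ of nonnegative admissible polynomials, of degree at most $2(k_0+d)$, such that

$$J_f^{(k_0)}=\mathcal J_t(\theta_f),\qquad\theta_f=\tfrac14\langle\Delta_t\rangle-\tfrac12\langle f\rangle-k_0\,\omega^\infty,\tag{12}$$

and $f\mapsto\theta_f$ maps $\mathcal P$ onto $\mathbb R^g/\mathbb Z^g$.

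**Proposition 6.** *Let $t<1$ be regular, $n/N\to1-t$ and $\delta>0$. It is overwhelming that the $d$-window of $J^{(n)}$ is within $\delta$ of that of some $\mathcal J_t(\theta)$.*

*Proof.* We first construct a neighbourhood of the torus from which the chain does not move far. Fix $f\in\mathcal P$, and place the $k_0$-window of $J_f$ above a $d$-window $\xi$. If $\xi$ lies in a small compact neighbourhood of the $d$-window of $\mathcal J_t(\theta_f)$, the result is the window of some $J_{\tilde f}$ with $\tilde f$ admissible. By Lemma B, the neighbourhood can be chosen so that *all* entries of $J_{\tilde f}$ are within $\delta/2$ of those of $J_f$.

The interiors of finitely many such neighbourhoods cover the $d$-windows of the torus. Call their union $\mathcal O$. By (M) and Proposition 5(a), the following event is exponentially unlikely for each fixed $j\ge0$: the $d$-window of $J^{(n-j)}$ lies in $\mathcal O$, but the conclusion of the proposition fails.

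It remains to find $L_*$ such that, overwhelmingly, one of the windows with $j\le L_*$ lies in $\mathcal O$. We use a simple form of the large deviation upper bound of [4]. Consider these weakly closed conditions on a probability measure $\nu$ on $[-K,K]$:

1. For a positive continuous function $\phi$: $\ \log\int\phi\,d\nu\ge t^{-1}\int\log\phi\,d\mu_t-\Lambda$.
2. For an integer $i\ge1$: the support of $\nu$ has at most $j_i$ points at distance more than $1/i$ from $S_t$.

The Dirichlet law satisfies $\mathbb E(\sum w_i\phi_i)^{-\alpha m}=\prod\phi_i^{-\alpha}$. By Markov's inequality, a condition of the first kind fails on $\mathcal A$ with $\mathbb P_m$-probability at most $e^{-\alpha m\Lambda+o(N)}$. Lemma 4(b) treats the second kind. By Lemma 4(a), we can fix $\Lambda$ and the $j_i$ so that each single condition is overwhelming for the spectral measure of $J^{(n')}$, whenever $n'/N\to1-t$.

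Let $\mathcal K$ be the compact set of measures satisfying all the conditions. For $\nu\in\mathcal K$, the variational formula for relative entropy shows that $\mu_t/t$ has entropy at most $\Lambda$ relative to $\nu$. Thus $\mu_t\ll\nu$. The essential support of $\nu$ is $S_t$, so the Denisov–Rakhmanov–Remling theorem shows that some window of its Jacobi matrix lies in $\mathcal O$.

Having the window at a given depth in $\mathcal O$ is an open condition on $\nu$. By compactness, the open sets for depths at most some $L_*$ cover $\mathcal K$. By compactness again, their union contains the intersection of finitely many of the closed conditions. Taking $n'=n-L_*$ completes the proof. ∎

## 5. Statistics of the Lanczos coefficients

### 5.1 Lifting the phase

Fix a countable dense set $\mathcal D$ of regular values in $(0,1)$ that contains the $t_i$ of Theorem 1. For $t\in\mathcal D$ fix $n(t)=(1-t)N+O(1)$, with $n(t_i)=n_i$.

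For such $t$ and $n=n(t)$, choose $f\in\mathcal P$ measurably so that the $d$-window of $\mathcal J_t(\theta_f)$ is nearest to that of $J^{(n)}$. Let $\hat J_t$ be $J^{(n)}$ with the $k_0$-window of $J_f$ placed above it. Its size is $M=N-n+k_0$. Define

$$X_N(t)=\mathcal N_t(\hat J_t)-\mathsf m_M(f).$$

By (M), Proposition 6 and Proposition 5(a), every fixed window of $\hat J_t$ differs from that of $J_f$ by $o(1)$ in probability. Also the spectrum of $\hat J_t$ lies within $o(1)$ of $S_t$. Comparing (5) and (12) gives $\theta_f=\vartheta(t,n)-\mathsf m_M(f)$. Since $\mathcal N_t$ is an integer vector,

$$J^{(n)}-\mathcal J_t\big(\vartheta(t,n)+X_N(t)\big)\to0\quad\text{entrywise, in probability.}\tag{13}$$

Proposition 5(b) now applies to windows of any fixed length. For every $L\ge d$,

$$\big\|\operatorname{Law}(X_N(t)\mid\mathcal F_{n+L})-\mathrm{DG}_t(\mathsf m_M(f))\big\|_{\rm TV}\to0\quad\text{in probability.}\tag{14}$$

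At $t=1$ put $\hat J_1=J$ and $X_N(1)=\mathcal N_1(J)-\mathsf m_N(1)$. Its law is $\mathrm{DG}_1(\mathsf m_N(1))$ up to $o(1)$. This follows from Lemma 4(b) and (5) when $t=1$ is regular, and is vacuous when $S_1$ is an interval.

Each $X_N(t)$ depends on the whole chain. The next lemma shows that differences do not.

**Lemma 7.** *Let $s<t$ belong to $\mathcal D\cup\{1\}$. There is a fixed $L$ such that, with probability tending to one, $X_N(t)-\Pi_{ts}X_N(s)$ equals an $\mathcal F_{n(s)+L}$-measurable vector.*

*Proof.* The centres $\mathsf m_M(f)$ are measurable, so we need only consider the counts. Let $\chi$ be smooth and rise from $0$ to $1$ inside the middle third of gap $j$ of $S_t$. With probability tending to one, neither $\hat J_t$ nor $\hat J_s$ has an eigenvalue there, and both have norm at most $3K_0$. Up to a deterministic constant, the $j$th component of $\mathcal N_t(\hat J_t)-\Pi_{ts}\mathcal N_s(\hat J_s)$ is then the integer

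$$\operatorname{Tr}\chi(\hat J_t)-\operatorname{Tr}\chi(\hat J_s).$$

Let $\hat J$ be either matrix. It is a rank-two perturbation of $B_+\oplus B$, where $B=J^{(n(s))}$ and the upper block $B_+$ is $\mathcal F_{n(s)+d}$-measurable. Choose a polynomial $P$ with $\int_{-3K_0}^{3K_0}|\chi'-P'|<1/10$. A rank-two perturbation changes the counting function by at most two. So $\operatorname{Tr}\chi(\hat J)-\operatorname{Tr}\chi(B)$ is within $1/5$ of

$$\operatorname{Tr}\chi(B_+)+\operatorname{Tr}P(\hat J)-\operatorname{Tr}P(B_+\oplus B).$$

This is $\mathcal F_{n(s)+L}$-measurable for $L\ge\max(d,\deg P)$. On subtracting the two cases, $\operatorname{Tr}\chi(B)$ cancels. Our integer is thus within $2/5$ of a measurable number, and rounding recovers it. ∎

### 5.2 Martingale approach to the phase

*Proof of Theorem 1.* By (14), each $X_N(t)$ is tight. Take any subsequence along which all finite-dimensional laws on $\mathcal D\cup\{1\}$ converge, and along which $\mathsf m_N(1)$ and the $\vartheta(t_i,n_i)$ converge modulo integers. Call the limit process $X$. It has the required initial law. By (13) it is enough to prove (9), since (3) supplies uniform integrability.

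For $k\in\mathbb Z^{g(s)}$, a vector $x$ with any of the laws $\mathrm{DG}_s$ satisfies

$$\mathbb E\,F(x+k)=\mathbb E\big[F(x)\,e^{\beta k\cdot C_s^{-1}x-\alpha k\cdot C_s^{-1}k}\big].$$

Take $\tau_1>\dots>\tau_l=s$ in $\mathcal D\cup\{1\}$. By (14) and Lemma 7, we may apply this identity to $X_N(s)$, up to $o(1)$, while holding all $X_N(\tau_i)-\Pi_{\tau_is}X_N(s)$ fixed. If $s=1$ we use the initial law instead. For continuous $F$ of compact support we obtain in the limit

$$\mathbb E\,F\big((X(\tau_i)+\Pi_{\tau_is}k)_i\big)=\mathbb E\Big[F\big((X(\tau_i))_i\big)\,e^{\beta k\cdot C_s^{-1}X(s)-\alpha k\cdot C_s^{-1}k}\Big].\tag{15}$$

This is an equality of locally finite measures, so it holds for all Borel $F\ge0$.

Fix $s$ and $k$. For $\tau\ge s$ put

$$k_\tau=\Pi_{\tau s}k,\qquad Y_\tau=\beta\,k_\tau\cdot C_\tau^{-1}X(\tau),\qquad\mathcal E_\tau=\beta\,k_\tau\cdot C_\tau^{-1}k_\tau.$$

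Let $\mathcal G_\tau$ be generated by $X$ at times at least $\tau$. Take $\tau>\tau'\ge s$ and $j\in\mathbb Z$. Apply (15) to a list of times ending in $\tau,\tau'$, with the vector $jk_{\tau'}$ and with $F$ independent of its last argument. Its left side is also the left side of (15) for the list ending in $\tau$, with the vector $jk_\tau$. Equating the right sides gives

$$\mathbb E\big[e^{j(Y_{\tau'}-Y_\tau)}\,\big|\,\mathcal G_\tau\big]=e^{j^2(\mathcal E_{\tau'}-\mathcal E_\tau)/2}\qquad(j\in\mathbb Z).\tag{16}$$

Integer exponential moments alone do not determine a law. However, Lemma C shows that $\mathcal E_\tau$ is continuous on all of $[s,1]$, including the values where $g$ changes. Lemma D then shows that $Y_s-Y_t$ is a centred Gaussian of variance $\mathcal E_s-\mathcal E_t$, independent of $\mathcal G_t$. Now

$$Y_s-Y_t=\beta\,k\cdot\big(C_s^{-1}X(s)-\Pi_{ts}^TC_t^{-1}X(t)\big).$$

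Real multiples of integer vectors are dense. We have therefore found the conditional characteristic function of the vector in parentheses, and it is the one prescribed by (9). ∎

*Proof of Corollary 2.* If $g(t)=0$, the torus is a point. If $g(t)\ge1$, Lemma C shows that $Z_{t1}$ is nondegenerate. The phase then has a density on the torus that is bounded below uniformly in $N$. The first diagonal entry is not constant on the torus: by the trace formula it is half the sum of the band edges, minus the sum of the $\gamma_j$ of the matrix with one row deleted. This proves the assertion about the variance. If $S_1$ is an interval, (9) gives the stated covariance, and the formula for the mean is the Fourier series of a Gaussian convolution. ∎

### 5.3 The two-point function on a single band

*Proof of Theorem 3.* Write the density (6), with $M=N$, as a multiple of $e^{-\beta N\mathcal S}$, and put $r_p=\partial\mathcal S/\partial y_p$. Let $\ell=\lfloor\log^2N\rfloor$. In the range $|p|\le\ell$, each logarithm of an off-diagonal entry enters $\mathcal S$ with coefficient $-t+O(\ell/N)$.

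We first compute the derivatives at $y=0$, with this coefficient set to $-t$. Let $T$ be the doubly infinite Jacobi matrix with constant entries $a,b$. Its resolvent is $\mathsf G_{ij}=\zeta^{|i-j|}/\sqrt R$, where $\zeta=(z-a-\sqrt R)/2b$. By (2), on a large circle,

$$\frac1{2\pi i}\oint\frac{V'}{4\sqrt R}\,dz=0,\qquad\frac1{2\pi i}\oint\frac{V'\zeta}{4\sqrt R}\,dz=\frac t{2b}.\tag{17}$$

These identities say that the gradient vanishes. They are the saddle point equations of [1].

With $E_p=\partial J/\partial y_p$, the Hessian of $\frac14\operatorname{Tr}V$ is $\frac1{2\pi i}\oint\frac{V'}4\operatorname{Tr}(\mathsf GE_p\mathsf GE_q)\,dz$. Direct multiplication gives

$$\operatorname{Tr}(\mathsf GE_p\mathsf GE_q)=\frac{\zeta^{|p-q|}}R-\mathbf 1_{\{p=q\text{ odd}\}}\frac{\zeta}{2b\sqrt R}.$$

By (17) the second term contributes $-t/4b^2$, which cancels the Hessian of the logarithm. By (2) the first term contributes $h_t(T)_{pq}$. So the Hessian of $\mathcal S$ is $\mathsf H=h_t(T)$. Its symbol $h_t(a+2b\cos k)$ is positive, and hence the entries of $\mathsf H^{-1}$ decay exponentially.

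Proposition 6 holds for every sequence $n/N\to1-t$, so it is uniform over our range of indices. A union bound gives $\varepsilon_N\to0$, with $\sqrt N\varepsilon_N\to\infty$, such that $\max_{|p|\le\ell}|y_p|\le\varepsilon_N/2$ with probability tending to one. Let $\mathcal B$ be the event that this maximum is at most $\varepsilon_N$.

For finitely supported $u$, translation of the integration variables gives

$$\mathbb E\Big[\mathbf 1_{\mathcal B}\,e^{-\beta N(\mathcal S(y+u/\sqrt N)-\mathcal S(y))}\Big]=\mathbb P\big(\mathcal B+u/\sqrt N\big)\to1.$$

By Taylor's formula, $\mathbb E[\mathbf 1_{\mathcal B}\,e^{-\beta\sqrt N\,u\cdot r}]\to e^{\beta u\cdot\mathsf Hu/2}$. Thus $\sqrt N\,r$ converges to a centred Gaussian sequence with covariance $\mathsf H/\beta$. The same computation bounds $\mathbb E[\mathbf 1_{\mathcal B}\,e^{\beta\sqrt N|r_p|}]$ uniformly for $|p|\le\ell-3d$. In particular, with probability tending to one, all these $r_p$ are $O(N^{-1/2}\log N)$.

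Set $y_p=0$ for $|p|>\ell$ and $r_p=0$ for $|p|>\ell-3d$. On $\mathcal B$ we have $\mathsf Hy=r+e$, where

$$e_p=O\Big(\max_{|q-p|\le3d}y_q^2+\ell/N+\mathbf 1_{\{|p|>\ell-3d\}}\Big).$$

Let $\|y\|_\eta=\sup_pe^{-\eta|p|}|y_p|$. For small $\eta>0$, the operator $\mathsf H^{-1}$ is bounded in both $\|\cdot\|_\eta$ and $\|\cdot\|_{2\eta}$. The first norm gives

$$\|y\|_\eta=O(N^{-1/2}\log N)+O(\varepsilon_N)\,\|y\|_\eta,$$

and the last term can be absorbed. It follows that $\|e\|_{2\eta}=O(N^{-1}\log^2N)$. Hence $\sqrt N\,y_p=\sqrt N(\mathsf H^{-1}r)_p+o(1)$ in probability for each fixed $p$. The uniform moment bound lets us truncate this sum, and the limit is Gaussian with covariance $\mathsf H^{-1}/\beta$. ∎

## 6. Example: a double well

Take $V(E)=(E^2-1)^2$. For $t>1/2$, equation (2) is solved by

$$R_t=E^2-4b^2,\qquad h_t=E^2+2b^2-1,\qquad 6b^4-2b^2=t.$$

So the density of states has no gap, and Theorem 3 describes the first half of the chain. For $t<1/2$ the solution is $h_t=E$ and $R_t=(E^2-1)^2-2t$. There are now two bands, $\pm[e_-,e_+]$, with $e_\pm^2=1\pm\sqrt{2t}$. Every $t\ne1/2$ is regular.

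Let $t<1/2$. Use Jacobi elliptic functions of modulus $e_-/e_+$, with quarter periods $\mathbf K,\mathbf K'$ and nome $\mathsf q=e^{-\pi\mathbf K'/\mathbf K}$. The map $u\mapsto e_-\operatorname{sn}u$ takes the rectangle $[-\mathbf K,\mathbf K]\times[0,\mathbf K']$ onto the upper half-plane, and $\omega=\frac12+\operatorname{Re}u/2\mathbf K$. Hence $C_t=\mathbf K'/2\pi\mathbf K$. By symmetry, $\omega^\infty=1/2$, $\epsilon_t=t/2$ and $\langle R_t\rangle=\langle\Delta_t\rangle=0$. Thus $\vartheta(t,n)=(N-n)/2$.

The torus consists of the matrices of period two with $a_1=-a_0$ and $a_0^2+(b_1\pm b_2)^2=e_\pm^2$. For these, $\gamma=a_0$, and $\gamma$ is an eigenvalue exactly when $b_1<b_2$. Equation (8) then gives $a_0=-e_-\operatorname{sn}(4\mathbf K\theta)$ and $b_1-b_2=e_-\operatorname{cn}(4\mathbf K\theta)$.

By Theorem 1, near depth $(1-t)N$ the coefficients are asymptotically distributed as

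$$a_n=-(-1)^{N-n}e_-\operatorname{sn}u,\qquad b_n=\tfrac12\big(e_+\operatorname{dn}u-(-1)^{N-n}e_-\operatorname{cn}u\big),$$

where $u=4\mathbf KX(t)$ is a centred Gaussian of variance $8\mathbf K\mathbf K'/\pi\beta$. So $a_n$ has mean zero but is of order one in a typical sample. The Fourier series of $\operatorname{cn}$ and $\operatorname{dn}$ give

$$\mathbb E\,b_n=\frac{\pi e_+}{2\mathbf K}\sum_{j\in\mathbb Z}(-1)^{j(N-n+1)}\,\frac{\mathsf q^{\,j^2/\beta}}{\mathsf q^{j/2}+\mathsf q^{-j/2}}+o(1).$$

The mean depends on $\beta$ at leading order, although the density of states does not. The average Lanczos coefficients are therefore not determined by the density of states alone.

The recursion coefficients of the corresponding orthogonal polynomials approach $(e_+\pm e_-)/2$ [22], which is the value at $u=0$. Since $\mathbb E\operatorname{dn}u<1$, the identification of average Lanczos coefficients with recursion coefficients, made in the continuum limit in [7], does not extend to these depths.

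## 7. Discussion

For the potentials and regular depths covered by our theorems, the picture of [1] holds precisely where $S_t$ is connected. The Buyarov–Rakhmanov formula [13] writes $\mu_1$ as the integral over $t$ of the unweighted equilibrium measures of the sets $S_t$. When all these sets are intervals, that formula and Theorem 3 give the integral equation of [1]. Where $S_t$ has gaps, its bands are still deterministic, but the phase is random.

Several questions remain. We used a polynomial potential to obtain the Markov property, and we have not treated general analytic potentials. Our convergence is that of finite-dimensional distributions. We follow the phase across critical depths, but do not describe the chain at those depths or near its two ends. Finally, it would be interesting to know whether the random phase is visible in Krylov dynamics, for example in spread complexity.

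## Appendix: Four lemmas

The first lemma uses Bernstein–Szegő weights on several intervals and their phases, ideas that go back to Widom [20] and Peherstorfer [21].

**Lemma A.** *For regular $t$ there are $k_0$ and $\mathcal P$ with the properties stated at (12).*

*Proof.* Let $G$ have the form (7), and put $\tilde p=(A^2-R)/p$. After one row is deleted, the function $G_1$ is determined by $1/G=z-a_0-b_1^2G_1$. Thus

$$G_1=\frac{(z-a_0)\tilde p-A-\sqrt R}{b_1^2\,\tilde p},$$

which again has the form (7). Since $\tilde p=G\,(pG+2\sqrt R)$, we have $\deg\tilde p\le\max(\deg p-2,g)$. So repeated deletion reaches the torus.

The function $\Phi=G^2p/\tilde p=(A-\sqrt R)/(A+\sqrt R)$ is meromorphic on $\overline{\mathbb C}\setminus S$ and has modulus one on the boundary. Hence $\log|\Phi|$ is a combination of Green functions. Its winding number around the bands to the right of gap $j$ is therefore $-\sum_\zeta\operatorname{ord}_\zeta(\Phi)\,\omega_j(\zeta)$. Modulo two, the same winding number is the number of zeros of $p$ on those bands minus that of $\tilde p$.

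The finite zeros of $G$ off $S$ are the poles of $G_1$, and $\operatorname{ord}_\infty\Phi=2-\deg p+\deg\tilde p$. We conclude that

$$2\sum_{\text{poles of }G_1}\omega-2\sum_{\text{poles of }G}\omega+2\omega^\infty+\langle p\rangle-\langle\tilde p\rangle\in2\mathbb Z^g.$$

This says that $\theta(G_1)=\theta(G)-\omega^\infty$.

Now take $\zeta_1,\dots,\zeta_m$ in the upper half-plane and put $Q=c\prod(E-\zeta_i)(E-\bar\zeta_i)$. Let $f=h^2Q$, with $c>0$ chosen so that $\int d\mu_t/f=1$. This $f$ is nonnegative, and positive on $S$, so it is admissible.

With $p=hQ$, the density of $d\mu_t/f$ is $\pi^{-1}\operatorname{Im}\sqrt{R(E+i0)}/p$. So $pG+\sqrt R$ has no jump across $S$ and is a polynomial $A$. Since $G$ has no poles and $p$ has no zeros on $S$, the polynomial $p$ divides $A^2-R$. Thus (7) holds, with

$$\theta(G)=-\tfrac12\langle hQ\rangle+\tfrac14\langle R\rangle=\tfrac14\langle\Delta\rangle-\tfrac12\langle f\rangle.$$

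As $\deg h\le2d-2$, the choice $k_0=d+m$ gives (12) and the degree bound.

Finally, $\theta_f$ is a constant minus $\sum\omega(\zeta_i)$. No nontrivial combination of the $\omega_j$ is constant, so $(\zeta_1,\dots,\zeta_g)\mapsto\sum\omega(\zeta_i)$ is a submersion somewhere. The image of some compact set therefore contains a ball. A sum of enough copies of this ball contains a unit cube, which fixes $m$ and the compact family $\mathcal P$. For $g=0$ take $m=0$. ∎

**Lemma B.** *Let $\nu,\tilde\nu$ be probability measures with infinite support in a fixed compact set, and suppose $e^{-\varepsilon}\nu\le\tilde\nu\le e^\varepsilon\nu$ with $\varepsilon\le1$. Their Jacobi coefficients differ by $O(\sqrt\varepsilon)$, uniformly in the index.*

*Proof.* The monic orthogonal polynomials $P_n,\tilde P_n$ minimize the respective norms, so their squared norms agree up to a factor $e^{\pm\varepsilon}$. This controls $b_n^2=\|P_n\|^2/\|P_{n-1}\|^2$. By orthogonality,

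$$\|\tilde P_n-P_n\|_\nu^2=\|\tilde P_n\|^2_\nu-\|P_n\|_\nu^2\le(e^{2\varepsilon}-1)\|P_n\|_\nu^2.$$

This controls $a_n=\int EP_n^2\,d\nu/\|P_n\|^2_\nu$. ∎

**Lemma C.** *For $k\in\mathbb R^{g(s)}$, the function $\mathcal E_\tau=\beta\,\Pi_{\tau s}k\cdot C_\tau^{-1}\Pi_{\tau s}k$ is continuous and nonincreasing on $[s,1]$. If $s<1$ and $k\ne0$, then $\mathcal E_s>\mathcal E_1$.*

*Proof.* Give the $H^{1/2}$ functions supported in $[-K_0,K_0]$ the Hilbert norm

$$\|u\|^2=\frac12\iint\frac{(u(E)-u(E'))^2}{(E-E')^2}\,dE\,dE'.$$

By Fourier transformation this is the logarithmic energy of $du$. Let $u_\tau(E)$ be the mass to the right of $E$ of the measure $\sigma_{\Pi_{\tau s}k}$ on $S_\tau$. Then $u_\tau=k$ off $S_\tau$, and $\mathcal E_\tau=\beta\|u_\tau\|^2$.

Let $H_\tau$ be the subspace of functions vanishing almost everywhere off $S_\tau$. The set $\{\Delta_\tau<0\}$ differs from $S_\tau$ by finitely many points, and points have zero $H^{1/2}$ capacity. So smooth functions with compact support in $\{\Delta_\tau<0\}$ are dense in $H_\tau$. The function $u_\tau$ is orthogonal to them, because the potential of $du_\tau$ is constant on each band. Hence $u_\tau$ is the unique function of least norm that equals $k$ off $S_\tau$. Monotonicity follows.

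Let $\tau'\to\tau$. Approximate $u_\tau-u_s\in H_\tau$ by a smooth function as above. By continuity of $\Delta_\tau$, this function belongs to $H_{\tau'}$ for $\tau'$ near $\tau$. Thus $\limsup\mathcal E_{\tau'}\le\mathcal E_\tau$. Conversely, any weak limit of $u_{\tau'}$ equals $k$ almost everywhere on $\{\Delta_\tau>0\}$, so $\liminf\mathcal E_{\tau'}\ge\mathcal E_\tau$.

For the last claim, note that $S_1\ne S_s$. Otherwise $\mu_1-\mu_s$ would have constant potential on $S_s$, so it would be a multiple of the unweighted equilibrium measure, whose density is unbounded. Thus $S_1\setminus S_s$ contains an interval.

If $\mathcal E_s=\mathcal E_1$, then $u_s=u_1$, and the potential of $\sigma_k$ is constant on that interval. Its normal derivative vanishes there by reflection symmetry. Being harmonic off $S_s$, the potential is constant everywhere, so $k=0$. ∎

The last lemma is a variant of Lévy's characterization of Brownian motion.

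**Lemma D.** *Let $\mathcal E_\tau$ be continuous and nonincreasing on $[s,t]$. Suppose an adapted process $Y$ satisfies (16) on a dense set of times containing $s$ and $t$. Then $Y_s-Y_t$ is a centred Gaussian of variance $\mathcal E_s-\mathcal E_t$, independent of $\mathcal G_t$.*

*Proof.* Let $Z=Y_{\tau'}-Y_\tau$ and $\delta=\mathcal E_{\tau'}-\mathcal E_\tau$. Given $\mathcal G_\tau$, equation (16) with $j=\pm1,\pm2$ yields

$$\mathbb E\sinh Z=0,\qquad\mathbb E\cosh Z=e^{\delta/2},\qquad16\,\mathbb E\sinh^4(Z/2)=2e^{2\delta}-8e^{\delta/2}+6=O(\delta^2).$$

For fixed real $u$ we have, uniformly in real $Z$,

$$e^{iuZ}=1+iu\sinh Z-u^2(\cosh Z-1)+O\big(|\sinh(Z/2)|^3\big).$$

By Hölder's inequality, $\mathbb E[e^{iuZ+u^2\delta/2}\mid\mathcal G_\tau]=1+O(\delta^{3/2})$, with a deterministic constant. Telescoping over a partition of $[s,t]$ gives

$$\mathbb E\big[e^{iu(Y_s-Y_t)+u^2(\mathcal E_s-\mathcal E_t)/2}\,\big|\,\mathcal G_t\big]=1+O\Big(\sum_i\delta_i^{3/2}\Big).$$

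The error tends to zero as the partition is refined, because $\mathcal E$ is continuous and monotone. ∎
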